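\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,parskip}
\usepackage{algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Rstd}{R^{\mathrm{std}}}
\newcommand{\Rpro}{R^{\mathrm{pro}}}
\newcommand{\Rres}{R^{\mathrm{res}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\MI}{MI}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Price of Restricted Feedback\\ for Bandits with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandits with expert advice, a standard learner sees all recommendations and then plays any action. A restricted learner must commit to an expert first, and afterwards sees only the recommendations that support the action played. Against adaptive environments, their minimax regrets are known to have the same order when the advice is unconstrained. We compare them when the advice in each round ranges over an arbitrary given set. Committing to an expert in advance multiplies the minimax regret by at most $2$, for all such sets and all horizons, and this constant is optimal. Hiding part of the advice can cost a further factor of order $\sqrt{\ln N}/\ln\ln N$, where $N$ is the number of experts. Over long horizons neither handicap matters: for any fixed nontrivial set, the ratio of the restricted and standard minimax regrets tends to $1$.
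\end{abstract}

\section{Introduction}

In bandits with expert advice, each of $N$ experts recommends a distribution over $K$ actions in each of $T$ rounds. The learner plays an action, sees the loss of that action alone, and tries to keep up with the best expert. Auer et al.\ (2002) introduced the problem together with the EXP4 algorithm, whose regret is of order $\sqrt{KT\ln N}$. For $N\ge 2K$, Kale (2014) improved this to $\sqrt{KT\ln(N/K)}$, while Seldin and Lugosi (2016) gave a lower bound of order $\sqrt{KT(\ln N)/(\ln K)}$.

The remaining gap was closed for three successively stronger learners. Cesa-Bianchi, Eldowa, Esposito, and Olkhovskaya (2024) matched Kale's bound for \emph{restricted} learners. These pick an expert before seeing any advice, and then observe only the recommendations that give positive probability to the resulting action. Ito (2024) matched it for \emph{proper} learners, who also pick an expert first but see all the advice afterwards. Finally, Chase, Ito, and Mehalel (2025) matched it for \emph{standard} learners, using an environment that adapts to past actions. Thus the three minimax regrets have the same order when the advice is unconstrained.

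This agreement was established by computing each rate separately, and it does not extend automatically to structured advice. Structure can change the rate considerably. For example, the regret shrinks with the chi-squared capacity of the recommendations (Eldowa et al., 2024; Cesa-Bianchi et al., 2024), and in contextual bandits the possible recommendations are determined by a policy class. One might expect a learner who sees the advice in time, and who may probe whichever action is most informative, to exploit structure much better than a restricted one. We therefore ask: \emph{for a given family of possible recommendations, how much harder can the restricted problem be than the standard one?} With full information, proper and improper learners can be compared through a common complexity measure (Rakhlin et al., 2015; Hanneke et al., 2021). We are not aware of such a comparison under bandit feedback.

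We compare the minimax regrets $\Rstd\le\Rpro\le\Rres$ directly, without computing any of them. As in the work of Chase et al.\ (2025), the environment is adaptive. Our first result is that
\[
 \Rpro\le 2\Rstd
\]
for every family and all $N$, $K$, and $T$, and that the constant $2$ is optimal at every horizon. Hence every lower bound for proper learners is also a lower bound for standard ones. Our second result is that
\[
 \Rres\le\Rstd+O\bigl((\Rstd)^{4/5}\Lambda^{1/5}+\Lambda\bigr),
 \qquad \Lambda\coloneqq N^4\ln^2(eT),
\]
again for every family. For a fixed family and a growing horizon, the three models therefore agree even in the leading constant. Our third result shows that short horizons behave differently: there are families with
\[
 \Rres=\Omega\bigl(\sqrt{\ln N}/\ln\ln N\bigr)\cdot\Rpro .
\]
So the only feature of the restricted model that can cost more than a factor of $2$ is that some of the advice is never shown.

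\paragraph{Road map.}
Section~\ref{sec:setting} defines the three models. Section~\ref{sec:value} introduces the value function of the standard model, on which both upper bounds rest. We use it as a potential for proper learners in Section~\ref{sec:proper}, and as a regularizer for restricted learners in Section~\ref{sec:long}. Section~\ref{sec:lower} contains the separation, and Section~\ref{sec:conc} discusses the limits of the results.

\section{Preliminaries}\label{sec:setting}

\paragraph{Notation.}
We write $[n]\coloneqq\{1,\dots,n\}$, $x_+\coloneqq\max\{x,0\}$, and $\Delta_n$ for the probability simplex in $\R^n$. Products of vectors are taken coordinatewise, and $1+g$ is the vector with entries $1+g(i)$. An \emph{advice matrix} is a tuple $\theta=(\theta^i)_{i\in[N]}$ with rows $\theta^i\in\Delta_K$. Its column for action $a$ is $\theta(a)\coloneqq(\theta^i(a))_{i\in[N]}$.

\paragraph{Problem setting.}
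An \emph{advice family} is a sequence $\cM_1,\dots,\cM_T$ of nonempty, possibly infinite, sets of advice matrices. It is known to the learner. An \emph{environment} is a rule that maps the past actions $A_1,\dots,A_{t-1}$ to a matrix $\theta_t\in\cM_t$ and a loss vector $\ell_t\in[0,1]^K$. Round $t$ is played according to one of the following protocols.
\begin{itemize}
 \item \emph{Standard.} The learner sees $\theta_t$, chooses $A_t\in[K]$, and sees $\ell_t(A_t)$.
 \item \emph{Proper.} The learner chooses an expert $I_t$, and $A_t$ is drawn from $\theta_t^{I_t}$. The learner then sees $A_t$, $\ell_t(A_t)$, and $\theta_t$.
 \item \emph{Restricted.} As in the proper protocol, except that the learner sees only those rows $\theta_t^i$ for which $\theta_t^i(A_t)>0$.
\end{itemize}
Learners may randomize. With $y_t(i)\coloneqq\ip{\theta_t^i,\ell_t}$, the (pseudo-)regret is
\[
 R_T\coloneqq\max_{i\in[N]}\E\sum_{t=1}^T\bigl(\ell_t(A_t)-y_t(i)\bigr).
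\]
Its infimum over learners of the supremum over environments is denoted by $\Rstd$, $\Rpro$, or $\Rres$, according to the protocol. Each type of learner can simulate the next, so $\Rstd\le\Rpro\le\Rres$.

A \emph{prior} is a finitely supported joint distribution of an environment and an expert $I^*$. The \emph{Bayesian regret} of a learner is $\E\sum_t\bigl(\ell_t(A_t)-y_t(I^*)\bigr)$. In each protocol, the minimax regret equals the supremum over priors of the least Bayesian regret (Lemma~\ref{lem:minimax}).

\section{The Value Function of the Standard Model}\label{sec:value}

Consider the standard protocol on rounds $t,\dots,T$. For $\pi\in\Delta_N$, let $U_t(\pi)$ be the supremum of the least Bayesian regret over all priors under which $I^*\sim\pi$. Set $U_{T+1}\coloneqq0$. The following properties are of a kind familiar from repeated games with incomplete information (Aumann and Maschler, 1995).

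\begin{lemma}\label{lem:value}
Each $U_t$ is concave, and $0\le U_{t+1}\le U_t\le\Rstd$. Moreover, let $\theta\in\cM_t$, and let $I\in[N]$, $\ell\in[0,1]^K$, and $X_1,\dots,X_K$ be jointly distributed with finite support, where $I\sim\pi$ and $X_a$ determines $\ell(a)$. Then
\begin{equation}\label{eq:step}
 U_t(\pi)\ge\min_{a\in[K]}\E\Bigl[\ell(a)+U_{t+1}\bigl(\pr(I=\cdot\mid X_a)\bigr)\Bigr]-\E\ip{\theta^I,\ell}.
\end{equation}
\end{lemma}

\begin{proof}
The least Bayesian regret is an infimum of linear functions of the prior, and the law of $I^*$ is linear in the prior. Mixing priors therefore shows that $U_t$ is concave.

To prove \eqref{eq:step}, fix $\eta>0$. For each action $a$ and each value $x$ of $X_a$, choose a prior $P_{a,x}$ for rounds $t+1,\dots,T$ that attains $U_{t+1}\bigl(\pr(I=\cdot\mid X_a=x)\bigr)$ up to $\eta$. Draw $(I,\ell,X_1,\dots,X_K)$ and set $I^*=I$. For each $a$, draw a continuation environment from $P_{a,X_a}$ conditioned on this value of $I^*$. Use $\theta$ and $\ell$ in round $t$, and afterwards follow the continuation indexed by $A_t$.

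The action $A_t$ is independent of all these draws. Given $A_t=a$ and $X_a=x$, the continuation and $I^*$ thus have law $P_{a,x}$. Hence even a learner who is shown $X_{A_t}$ has Bayesian regret at least the right-hand side of \eqref{eq:step} minus $\eta$.

Taking $\ell=0$ and constant $X_a$ gives $U_t\ge U_{t+1}$. Finally, $U_1\le\Rstd$ because the Bayesian regret of a learner is at most its worst-case regret.
\end{proof}

\section{A Sharp Factor of Two for Proper Learners}\label{sec:proper}

Following Russo and Van Roy (2016) and Bubeck et al.\ (2015), we bound the minimax regret through Thompson sampling, which draws $I_t$ from the posterior of $I^*$. We measure its progress by $U_t$ in place of the entropy.

The task is to turn a round that is bad for Thompson sampling into one that is bad for every standard learner. Such a learner has two advantages: it can read information about $I^*$ from the current advice, and it can select an action that is unusually cheap or informative. A single coin toss removes both. On heads, we essentially play the original round. On tails, we draw the comparator independently of the advice, and assign losses that make all actions equally attractive once the value of their information is counted. The independent draw is in the spirit of sequential symmetrization (Rakhlin et al., 2015). Equalizing adversaries were used by Gravin et al.\ (2016) for full information, where all actions are equally informative.

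\begin{theorem}\label{thm:two}
For every advice family,
\[
 \Rpro\le2\Rstd.
\]
For every $T$, the constant $2$ cannot be decreased, even when $K=2$ and $\cM_1=\dots=\cM_T$.
\end{theorem}

\begin{proof}
Fix a prior for the proper protocol. Let $\pi_t$ be the law of $I^*$ given the learner's history before round $t$, and draw $I_t\sim\pi_t$. Write $\E_t$ for expectation given that history, and set $r_t\coloneqq\ell_t(A_t)-y_t(I^*)$. We will show that
\begin{equation}\label{eq:potential}
 \E_t\bigl[r_t+2U_{t+1}(\pi_{t+1})\bigr]\le2U_t(\pi_t).
\end{equation}
Summing over $t$ then bounds the Bayesian regret by $2U_1(\pi_1)\le2\Rstd$, and Lemma~\ref{lem:minimax} gives the first claim.

Condition on the history and also on $\theta_t=\theta$, and denote the resulting expectation by $\E'$. Under this conditioning, $(I_t,A_t)$ is independent of $(I^*,\ell_t)$, and $A_t$ has law $\phi\coloneqq\sum_i\pi_t(i)\theta^i$. Let $\mu$ be the conditional law of $I^*$, which may differ from $\pi_t$. Let $\mu^a$ be its law when $\ell_t(a)$ is given as well, so that $\pi_{t+1}=\mu^{A_t}$. Abbreviate $U\coloneqq U_{t+1}$ and define
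\[
 m(a)\coloneqq\E'\ell_t(a),\qquad
 c(a)\coloneqq U(\mu)-\E'U(\mu^a),\qquad
 h(a)\coloneqq\bigl(m(a)-c(a)\bigr)_+ .
\]
Concavity gives $c(a)\ge0$, and hence $h(a)\in[0,1]$.

We construct a pair $(I,\ell)$ by tossing a fair coin.
\begin{itemize}
 \item On heads, draw $(I^*,\ell_t)$ from its conditional law. Set $I=I^*$ and $\ell(a)=\ell_t(a)\,\I\{c(a)\le m(a)\}$.
 \item On tails, draw $I\sim\pi_t$ and set $\ell(a)=1-h(a)$.
\end{itemize}
Then $I\sim(\mu+\pi_t)/2$ and $\ell\in[0,1]^K$. Let $X_a$ consist of the coin and $\ell(a)$, and consider the quantity $\ell(a)+U\bigl(\pr(I=\cdot\mid X_a)\bigr)$. Given heads, its mean is $m(a)+U(\mu)-c(a)$ if $c(a)\le m(a)$, and $U(\mu)$ otherwise. In both cases this equals $h(a)+U(\mu)$. Given tails, the quantity equals $1-h(a)+U(\pi_t)$. Its overall mean is therefore
\[
 \tfrac12\bigl(1+U(\mu)+U(\pi_t)\bigr)
\]
for every action $a$. Since $\ell\le\ell_t$ on heads, we also have
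\[
 \E\ip{\theta^I,\ell}\le\tfrac12\E'y_t(I^*)+\tfrac12\bigl(1-\ip{\phi,h}\bigr).
\]
Substituting into \eqref{eq:step} and using $h\ge m-c$ yields
\begin{align*}
 2U_t\Bigl(\frac{\mu+\pi_t}{2}\Bigr)
 &\ge U(\pi_t)+\bigl(\ip{\phi,m}-\E'y_t(I^*)\bigr)+\bigl(U(\mu)-\ip{\phi,c}\bigr)\\
 &=U(\pi_t)+\E'r_t+\E'U(\pi_{t+1}).
\end{align*}
Now average over $\theta_t$. As $\E_t\mu=\pi_t$, concavity bounds the average of the left-hand side by $2U_t(\pi_t)$. As $\E_t\pi_{t+1}=\pi_t$, it also gives $U(\pi_t)\ge\E_tU(\pi_{t+1})$. This proves \eqref{eq:potential}.

For the second claim, let $K=2$, allow all advice matrices, and index the experts by strings in $[n]^T$. Playing uniformly at random shows that $\Rstd\le T/2$. Now draw $I^*$ uniformly. In round $t$, let the experts whose $t$-th symbol agrees with that of $I^*$ recommend action $1$, with loss $0$, and let the others recommend action $2$, with loss $1$. This symbol is independent of the history, so $\Rpro\ge(1-1/n)T$. Letting $n\to\infty$ concludes the proof.
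\end{proof}

We mention three consequences, all against adaptive environments. First, take any finite policy class in adversarial contextual bandits, and let each $\cM_t$ consist of the matrices generated by the contexts. Choosing a policy before seeing the context is then optimal within a factor of $2$. Second, when every $\cM_t$ is the same singleton, the proper protocol is the mediator feedback model studied by Eldowa et al.\ (2024). Every lower bound for that model therefore holds, divided by $2$, for learners who may play arbitrary actions. Third, for unconstrained advice, the lower bound of Chase et al.\ (2025) follows from that of Ito (2024) used as a black box.

\section{FTRL with Restricted Advice over Long Horizons}\label{sec:long}

The preceding proof conditions on the whole matrix $\theta_t$, which a restricted learner does not see. Such a learner does know the column $\theta_t(A_t)$, and can thus compute the importance-weighted estimates of EXP4. We feed a centered version of these estimates to follow-the-regularized-leader (FTRL), with a regularizer built from $U_t$. Regularizers derived from the value of a game were used by Srebro et al.\ (2011) for full information. We also add a logarithmic barrier to keep the updates small, as done by Bubeck et al.\ (2018).

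Extend $U_t$ to $\R^N_{\ge0}$ by $U_t(\lambda\pi)\coloneqq\lambda U_t(\pi)$ for $\lambda\ge0$. The extension is concave. Fix once and for all a smooth even probability density $\rho$ supported on $[-1,1]$. For $\eps\in(0,1/2]$, let $\xi\in\R^N$ have independent coordinates $\xi(i)=1+\eps\zeta_i$ with $\zeta_i\sim\rho$. Define
\[
 F_t(x)\coloneqq(1+\eps)(1+3\eps)\,\E\,U_t(x\xi),\qquad
 B(p)\coloneqq-\sum_{i=1}^N\ln\bigl(Np(i)\bigr).
\]
Each $F_t$ is concave, and it is smooth on the positive orthant (Lemma~\ref{lem:smooth}). On $\Delta_N$ we have $0\le F_t\le(1+6\eps)\Rstd$ and $B\ge0$.

\begin{algorithm}[t]
\caption{FTRL with the smoothed value function}\label{alg:ftrl}
\begin{algorithmic}
 \State \textbf{input:} $\eps\in(0,1/2]$, $\beta>0$
 \State \textbf{define:} $\psi_t\coloneqq\beta B-F_t$ for $t\in[T+1]$
 \For{$t=1,\dots,T$}
  \State let $p_t\gets\argmin_{p\in\Delta_N}\ip{\sum_{s<t}\hat y_s,p}+\psi_{t+1}(p)$
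  \State draw $I_t\sim p_t$, and observe $A_t$, $\ell_t(A_t)$, and the column $\theta_t(A_t)$
  \State let $\hat y_t\gets\bigl(\ell_t(A_t)-\tfrac12\bigr)\,\theta_t(A_t)\big/\ip{p_t,\theta_t(A_t)}$
 \EndFor
\end{algorithmic}
\end{algorithm}

For a function $H$ and vectors $x,g,u,v\in\R^N$, let
\begin{align*}
 J_H(x,g)&\coloneqq H(x)-\tfrac12H\bigl(x(1+g)\bigr)-\tfrac12H\bigl(x(1-g)\bigr),\\
 \Gamma_x(u,v)&\coloneqq\sum_{i<j}x(i)x(j)\bigl(u(i)-u(j)\bigr)\bigl(v(i)-v(j)\bigr).
\end{align*}
The first quantity is even in $g$, and is nonnegative when $H$ is concave. When $x\in\Delta_N$, the second is the covariance of $u$ and $v$ under $x$. The next lemma provides the curvature that FTRL needs.

\begin{lemma}\label{lem:curvature}
For all $p\in\Delta_N$, $\theta\in\cM_t$, and $g_1,\dots,g_K\in[-\eps,\eps]^N$,
\[
 F_t(p)-F_{t+1}(p)\ge\sum_{a=1}^K\Bigl(\tfrac12\Gamma_p\bigl(\theta(a),g_a\bigr)-\ip{p,\theta(a)}\,J_{F_{t+1}}(p,g_a)\Bigr).
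\]
\end{lemma}

\begin{proof}
Let $U\coloneqq U_{t+1}$ and $\kappa\coloneqq1/(1+3\eps)$. We first show that, for all $x\in\R^N_{\ge0}$,
\begin{equation}\label{eq:homogeneous}
 \|x\|_1\bigl(U_t(x)-U(x)\bigr)\ge\sum_a\Bigl(\tfrac\kappa2\Gamma_x\bigl(\theta(a),g_a\bigr)-\ip{x,\theta(a)}\,J_U(x,g_a)\Bigr).
\end{equation}
Both sides are homogeneous of degree two, so we may take $x\in\Delta_N$. We may also replace $g_a$ by $0$ whenever its summand is not positive, since this can only increase the right-hand side. Set $c(a)\coloneqq J_U(x,g_a)$ and $\bar g_a\coloneqq\ip{x,g_a}$. Because
\[
 \Gamma_x\bigl(\theta(a),g_a\bigr)=\sum_ix(i)\theta^i(a)\bigl(g_a(i)-\bar g_a\bigr)\le2\eps\ip{x,\theta(a)},
\]
we now have $0\le c(a)\le\kappa\eps$ for every $a$.

Draw $I\sim x$ and, given $I$, draw signs $X_a\in\{-1,1\}$ with means $g_a(I)$. Define
\[
 \ell(a)\coloneqq\tfrac12-\tfrac\kappa2(X_a-\bar g_a)+c(a).
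\]
These losses lie in $[0,1]$, since $\frac\kappa2(1+\eps)+\kappa\eps=\frac12$. By Bayes' rule and homogeneity, $\E\,U\bigl(\pr(I=\cdot\mid X_a)\bigr)=U(x)-c(a)$. Every term of the minimum in \eqref{eq:step} therefore equals $\frac12+U(x)$. Moreover, $\E\ip{\theta^I,\ell}$ equals $\frac12$ minus the right-hand side of \eqref{eq:homogeneous}. Thus \eqref{eq:step} gives \eqref{eq:homogeneous}.

Apply \eqref{eq:homogeneous} at $x=p\xi$. Since $\xi\le1+\eps$, $U_t\ge U$, and $J_U\ge0$, we obtain
\[
 (1+\eps)\bigl(U_t(p\xi)-U(p\xi)\bigr)\ge\sum_a\Bigl(\tfrac\kappa2\Gamma_{p\xi}\bigl(\theta(a),g_a\bigr)-(1+\eps)\ip{p,\theta(a)}\,J_U(p\xi,g_a)\Bigr).
\]
For $i\ne j$ we have $\E\,\xi(i)\xi(j)=1$, and hence $\E\,\Gamma_{p\xi}=\Gamma_p$. Taking expectations and dividing by $\kappa$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:long}
Fix any advice family, and let $R\coloneqq\Rstd$ and $\Lambda\coloneqq N^4\ln^2(eT)$. For a sufficiently large universal constant $C$, Algorithm~\ref{alg:ftrl} run with $\beta=CN\eps^{-3/2}\sqrt{R+1}$ satisfies
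\[
 R_T\le(1+6\eps)R+\beta N\ln T+1
\]
in the restricted protocol. Consequently, with a universal implied constant,
\[
 \Rres\le R+O\bigl(R^{4/5}\Lambda^{1/5}+\Lambda\bigr).
\]
In particular, if all $\cM_t$ equal a fixed set containing a matrix with two distinct rows, then $\Rres/\Rstd\to1$ as $T\to\infty$.
\end{theorem}

\begin{proof}
Owing to the barrier, all the optimizers below exist and have positive coordinates. Let $D_H$ denote the Bregman divergence of a convex function $H$, and let $\E_t$ denote expectation given the first $t-1$ rounds. Define $\hat Y_t\coloneqq\sum_{s\le t}\hat y_s$ and
\[
 \Phi_t\coloneqq\min_{p\in\Delta_N}\bigl\{\ip{\hat Y_{t-1},p}+\psi_t(p)\bigr\},\qquad
 S_t\coloneqq\max_{p\in\Delta_N}\bigl\{\ip{\hat y_t,p_t-p}-D_{\psi_{t+1}}(p,p_t)\bigr\}.
\]
The first-order optimality condition for $p_t$ gives
\begin{equation}\label{eq:ftrl}
 \Phi_{t+1}=\ip{\hat Y_{t-1},p_t}+\psi_{t+1}(p_t)+\ip{\hat y_t,p_t}-S_t.
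\end{equation}

To bound $S_t$, write $p\coloneqq p_t$, $F\coloneqq F_{t+1}$, and $\phi(a)\coloneqq\ip{p,\theta_t(a)}$. Suppose that $A_t=a$, and write the maximizer in $S_t$ as $p(1+g)$, where $\ip{p,g}=0$. Then
\begin{equation}\label{eq:stability}
 0\le S_t=-\ip{\hat y_t,pg}-D_{-F}\bigl(p(1+g),p\bigr)-\beta\sum_i\bigl(g(i)-\ln(1+g(i))\bigr).
\end{equation}
The first term satisfies
\[
 |\ip{\hat y_t,pg}|\le\frac{|\Gamma_p(\theta_t(a),g)|}{2\phi(a)}\le\frac{\|g\|_\infty}{2}.
\]
We also have $D_{-F}\ge0$ and $z-\ln(1+z)\ge\frac14\min\{z^2,|z|\}$ for $z>-1$. Taking $C\ge2$ ensures that $\beta\ge2/\eps>2$, so \eqref{eq:stability} forces $\|g\|_\infty\le1$. It then gives $\frac\beta4\|g\|_2^2\le\frac12\|g\|_2$, that is, $\|g\|_2\le2/\beta\le\eps$.

By Lemma~\ref{lem:smooth} and the inequality $\|g\|_1\le\sqrt N\|g\|_2$,
\[
 J_F(p,g)-D_{-F}\bigl(p(1+g),p\bigr)\le\frac{C_1R\|g\|_1^3}{\eps^3}
 \le\frac{2C_1RN^{3/2}}{\beta\eps^3}\|g\|_2^2\le\frac\beta4\|g\|_2^2,
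\]
provided that $C^2\ge8C_1$. The barrier term in \eqref{eq:stability} absorbs this error, and so
\[
 \phi(a)S_t\le\tfrac12\bigl|\Gamma_p(\theta_t(a),g)\bigr|-\phi(a)J_F(p,g).
\]
Choose $g_a\in\{g,-g\}$ so that $\Gamma_p(\theta_t(a),g_a)\ge0$, and let $g_a=0$ for actions with $\phi(a)=0$. Summing over $a$ and applying Lemma~\ref{lem:curvature}, we get
\[
 \E_tS_t\le F_t(p_t)-F_{t+1}(p_t)=\psi_{t+1}(p_t)-\psi_t(p_t).
\]

Together with \eqref{eq:ftrl}, this shows that $\E_t\ip{\hat y_t,p_t}\le\E_t\Phi_{t+1}-\Phi_t$. Fix an expert $i$, and let $u$ be the mixture of the point mass at $i$ and the uniform distribution, with weights $1-1/T$ and $1/T$. We have $\Phi_1\ge-(1+6\eps)R$ and $\Phi_{T+1}\le\ip{\hat Y_T,u}+\beta N\ln T$. Since $\E_t\hat y_t(j)=y_t(j)-\frac12$ for every $j$, it follows that
\[
 \E\sum_{t=1}^T\ip{y_t,p_t-u}\le(1+6\eps)R+\beta N\ln T.
\]
Replacing $u$ by the point mass at $i$ costs at most $1$, which proves the first bound. The second follows by taking $\eps=\frac12(\Lambda/R)^{1/5}$ if $R\ge\Lambda$, and $\eps=\frac12$ otherwise.

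For the last claim, repeat a matrix with two distinct rows, and let all losses be independent fair bits. Every learner has expected loss $T/2$. The total losses of the two experts have mean $T/2$, and their difference is a sum of $T$ independent copies of a nondegenerate bounded variable. Their expected minimum is thus $T/2-\Omega(\sqrt T)$. Hence $R=\Omega(\sqrt T)$ and $\Lambda/R\to0$.
\end{proof}

Cesa-Bianchi et al.\ (2024, Theorem 5.1) proved that $\Rres=\Omega\bigl(\sqrt{KT\ln(N/K)}\bigr)$ for unconstrained advice, $N>K\ge2$, and sufficiently large $T$. By Theorem~\ref{thm:long}, this bound and any future sharpening of its constant carry over to $\Rstd$ with no asymptotic loss.

\section{A Separation for Restricted Advice}\label{sec:lower}

It remains to decide whether Theorem~\ref{thm:two} extends to restricted learners, perhaps with a larger constant. We show that it does not. We split the experts into groups with two actions each, as in Cesa-Bianchi et al.\ (2024), and refresh a hidden quantity only when its group is played, a device of Chase et al.\ (2025). The new ingredient is a code that ties the groups together. In every round each group receives a token, and the code permits only about three repeated tokens per round. A learner who sees all the tokens notices these repetitions. A restricted learner sees one token per round, and the tokens it sees are independent and uniform.

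\begin{theorem}\label{thm:separation}
For every integer $d\ge4$ there is a family of deterministic advice, with $K=2d$, $T=d^2$, and $\ln N=\Theta(d\ln d)$, such that
\[
 \Rres\ge d^2/8\qquad\text{and}\qquad\Rstd\le\Rpro=O\bigl(d^{3/2}\sqrt{\ln d}\bigr).
\]
In particular, $\Rres/\Rpro=\Omega\bigl(\sqrt{\ln N}/\ln\ln N\bigr)$.
\end{theorem}

\begin{proof}
We begin with the construction. Fix a prime $n$ with $d^9<n<2d^9$. The actions are the pairs $(k,b)\in[d]\times\{0,1\}$. The experts are the pairs $(k,Z)$ with $k\in[d]$, $Z\subseteq\Z_n$, and $|Z|\le4d$, so that $\ln N=\Theta(d\ln d)$. In both cases we call $k$ the group. Given offsets $o_{t,k}\in\Z_n$, the set $\cM_t$ contains one matrix for each $(v_t,w_t)\in\Z_n^2$. In this matrix, group $k$ has the token
\[
 z_{t,k}\coloneqq v_t+w_tk+o_{t,k}\in\Z_n,
\]
and expert $(k,Z)$ recommends the action $(k,\I\{z_{t,k}\in Z\})$. The tokens can be read off the matrix by looking at the experts with $|Z|=1$.

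Call $(t,k)$ a \emph{repeat} if $z_{t,k}=z_{s,k}$ for some $s<t$. We choose the offsets so that every sequence of matrices has fewer than $3T$ repeats. To see that this is possible, draw the offsets independently and uniformly. For a fixed sequence $(v_t,w_t)_{t\in[T]}$ the tokens are then independent and uniform, so any given $3T$ pairs are all repeats with probability at most $(T/n)^{3T}$. By a union bound, the probability of failure is at most
\[
 n^{2T}\binom{dT}{3T}\Bigl(\frac Tn\Bigr)^{3T}\le n^{2T}\Bigl(\frac{dT}{n}\Bigr)^{3T}=\Bigl(\frac{d^9}{n}\Bigr)^T<1.
\]

Next, we bound $\Rstd$. The \emph{muted} version of expert $(k,Z)$ follows that expert when $(t,k)$ is a repeat, and recommends $(k,0)$ otherwise. The two differ only when an element of $Z$ first appears as a token of group $k$, and hence in at most $4d$ rounds.

Fix a prior. Let $G$ be the group of $I^*$, and let $A_t^*$ be the muted recommendation of $I^*$. After seeing $\theta_t$, the learner draws $A_t$ from the conditional law $q$ of $A_t^*$. We use the argument of Russo and Van Roy (2016), with the expectations and mutual informations of round $t$ conditioned on the history and $\theta_t$. The expected excess loss over the muted expert is $\sum_aq(a)\delta(a)$, where the sum runs over the support of $q$ and
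\[
 \delta(a)\coloneqq\E\,\ell_t(a)-\E[\ell_t(a)\mid A_t^*=a].
\]
Pinsker's inequality gives $2q(a)\delta(a)^2\le\MI\bigl(\I\{A_t^*=a\};\ell_t(a)\bigr)$.

Let $s_t$ be the number of repeats in round $t$. The groups without a repeat contribute at most $d$ actions to the sum, and for these the event $A_t^*=a$ is determined by $G$. The other groups contribute at most $2s_t$ actions, for which the event is determined by $I^*$. Set
\[
 \gamma_t\coloneqq\sum_aq(a)\MI\bigl(G;\ell_t(a)\bigr),\qquad
 \iota_t\coloneqq\sum_aq(a)\MI\bigl(I^*;\ell_t(a)\bigr).
\]
By data processing and the Cauchy--Schwarz inequality,
\[
 \sum_aq(a)\delta(a)\le\sqrt{d\gamma_t/2}+\sqrt{s_t\iota_t}.
\]
The quantities $\gamma_t$ and $\iota_t$ are the information that $(A_t,\ell_t(A_t))$ provides about $G$ and $I^*$. The chain rule therefore gives $\E\sum_t\gamma_t\le\ln d$ and $\E\sum_t\iota_t\le\ln N$. Since $\sum_ts_t\le3T$, another use of Cauchy--Schwarz and Lemma~\ref{lem:minimax} yield
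\[
 \Rstd\le4d+\sqrt{dT(\ln d)/2}+\sqrt{3T\ln N}=O\bigl(d^{3/2}\sqrt{\ln d}\bigr).
\]
Theorem~\ref{thm:two} gives the same order for $\Rpro$.

Finally, we bound $\Rres$ from below by exhibiting a prior. Draw a uniform group $G$ and independent uniform pairs $(u_j,b_j)\in\Z_n\times\{0,1\}$ for $j\in[T]$. Let
\[
 I^*\coloneqq\bigl(G,\{u_j: j\le4d,\ b_j=1\}\bigr).
\]
In round $t$, let $j_t$ be one plus the number of earlier actions in group $G$. The environment uses a fresh uniform $w_t$, and selects $v_t$ so that $z_{t,G}=u_{j_t}$. It sets $e_{t,G}\coloneqq b_{j_t}$, uses fresh fair bits $e_{t,k}$ for $k\ne G$, and gives action $(k,b)$ the loss $\I\{b\ne e_{t,k}\}$. All this randomness can be drawn in advance, so we have defined a prior.

Let $k_t$ be the group of $I_t$. The restricted feedback is determined by $I_t$ and $O_t\coloneqq(z_{t,k_t},e_{t,k_t})$, so we may reveal $O_t$ to the learner. We claim that, given $G$, $I_1,\dots,I_t$, and $O_1,\dots,O_{t-1}$, the pairs $(u_j,b_j)$ with $j\ge j_t$ are independent and uniform, and $O_t$ is uniform. This follows by induction on $t$. If $k_t=G$, then $O_t$ is the first of these pairs, and $j_{t+1}=j_t+1$. If $k_t\ne G$, then
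\[
 z_{t,k_t}=u_{j_t}+w_t(k_t-G)+o_{t,k_t}-o_{t,G}.
\]
Here $k_t-G$ is invertible modulo $n$, and both $w_t$ and $e_{t,k_t}$ are fresh. Thus $O_t$ is uniform and independent of the pairs, which completes the induction.

Consequently, the learner's expected loss is $T/2$, and its choices are independent of $G$. The number of its actions in group $G$ has mean $T/d=d$, so it reaches $4d$ with probability at most $1/4$. The tokens $u_1,\dots,u_{4d}$ fail to be distinct with probability at most $8d^2/n\le1/8$. Outside these two events, $I^*$ recommends $(G,b_{j_t})$ in every round and has zero loss. The Bayesian regret is therefore at least $T/2-3T/8=d^2/8$.
\end{proof}

Since EXP4 runs in the restricted protocol, $\Rres/\Rstd=O(\sqrt{\ln N})$ whenever $\Rstd=\Omega(\sqrt{KT})$. The family above meets this condition, because giving both actions of each group the same loss produces a $d$-armed bandit. Among such families, the separation is thus optimal up to the factor $\ln\ln N$.

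\section{Conclusion}\label{sec:conc}

Our upper bounds are information-theoretic, as we do not know how to compute $U_t$ efficiently. They also use two features of the setting. The first is that $\Rstd$ is defined against adaptive environments. In particular, they do not settle the conjecture of Cesa-Bianchi et al.\ (2024) in its form for oblivious environments.

The second is that the advice is constrained separately in each round, and Theorem~\ref{thm:two} fails without this. Index the experts by $\{0,1\}^T$, and require that for some hidden string $s$, expert $x$ recommends action $1$ as long as it has agreed with $s$ on all symbols up to the current one, and action $2$ afterwards. With a uniform $s$ and losses $(0,1)$, every proper learner has expected regret at least $T/2$. However, each expert follows one of only $T+1$ action sequences, so a standard learner can guarantee regret $O(\sqrt{T\ln T})$ by running EXP4.P on these sequences (Beygelzimer et al., 2011).

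The sets $\cM_t$ in Theorem~\ref{thm:separation} change with $t$. We leave open whether $\Rres/\Rstd$ is bounded by a universal constant when they are all equal.

\appendix
\section{Auxiliary Results}

The first lemma is a standard minimax argument. Lattimore and Szepesv\'ari (2019) give a version for oblivious environments.

\begin{lemma}\label{lem:minimax}
In each of the three protocols, the minimax regret equals the supremum over priors of the least Bayesian regret.
\end{lemma}

\begin{proof}
Represent a learner by its realization plan. To each sequence of observations and choices, the plan assigns the product of the probabilities with which the learner makes those choices. Plans are exactly the nonnegative arrays in which the entries for the finitely many options at any decision sum to the entry of the preceding choice, or to $1$ at the first decision. They therefore form a compact convex subset of a product of copies of $[0,1]$.

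An environment can generate only finitely many histories. Hence the Bayesian regret under any prior is a linear function of finitely many entries of the plan, and is continuous. It is also linear in the prior. By the minimax theorem of Fan (1953), the minimum over a compact convex set and the supremum over a convex set can be exchanged for a function that is convex and continuous in the first argument and concave in the second. Finally, the supremum over priors of a learner's Bayesian regret is its worst-case regret.
\end{proof}

\begin{lemma}\label{lem:smooth}
Each function $F=F_t$ is smooth on the positive orthant. There is a universal constant $C_1$ such that, for every $p\in\Delta_N$ with positive coordinates and every $g\in[-\frac12,\frac12]^N$,
\[
 \bigl|J_F(p,g)-D_{-F}\bigl(p(1+g),p\bigr)\bigr|\le C_1\Rstd\eps^{-3}\|g\|_1^3.
\]
\end{lemma}

\begin{proof}
For $\lambda>0$, the variable $\lambda\xi(i)$ has density
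\[
 \nu_\lambda(z)\coloneqq\frac1{\lambda\eps}\,\rho\Bigl(\frac{z/\lambda-1}{\eps}\Bigr).
\]
Hence, for every positive vector $x$,
\[
 F(px)=(1+\eps)(1+3\eps)\int U_t(pz)\prod_{i=1}^N\nu_{x(i)}\bigl(z(i)\bigr)\,\mathrm dz,
\]
and differentiation under the integral shows that $F$ is smooth.

For $\lambda\in[\frac12,\frac32]$, the density $\nu_\lambda$ is supported on a subinterval of $[0,\frac94]$ of length at most $3\eps$, and $|\partial_\lambda^r\nu_\lambda|=O(\eps^{-r-1})$ for $r\le3$. Since $\int\nu_\lambda=1$, there is a universal $C_0$ with $\int|\partial_\lambda^r\nu_\lambda|\le(C_0/\eps)^r$ for $r=0,1,2,3$. By the Leibniz rule, for $|s|\le1$,
\[
 \int\Bigl|\partial_s^3\prod_{i=1}^N\nu_{1+sg(i)}\bigl(z(i)\bigr)\Bigr|\,\mathrm dz\le\bigl(C_0\|g\|_1/\eps\bigr)^3.
\]
On the support of this integrand we have $0\le U_t(pz)\le\frac94\Rstd$. Therefore $f(s)\coloneqq F\bigl(p(1+sg)\bigr)$ satisfies $|f'''|\le9\Rstd(C_0\|g\|_1/\eps)^3$ on $[-1,1]$. The difference to be bounded equals $\frac12\bigl(f(1)-f(-1)\bigr)-f'(0)$, and by Taylor's theorem its absolute value is at most $\frac16\sup_{[-1,1]}|f'''|$.
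\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Auer, P., Cesa-Bianchi, N., Freund, Y., \& Schapire, R.~E. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing, 32}(1), 48--77.
\item Aumann, R.~J., \& Maschler, M. (1995). \emph{Repeated Games with Incomplete Information}. MIT Press.
\item Beygelzimer, A., Langford, J., Li, L., Reyzin, L., \& Schapire, R.~E. (2011). Contextual bandit algorithms with supervised learning guarantees. In \emph{AISTATS}.
\item Bubeck, S., Cohen, M.~B., \& Li, Y. (2018). Sparsity, variance and curvature in multi-armed bandits. In \emph{ALT}.
\item Bubeck, S., Dekel, O., Koren, T., \& Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. In \emph{COLT}.
\item Cesa-Bianchi, N., Eldowa, K., Esposito, E., \& Olkhovskaya, J. (2024). Improved regret bounds for bandits with expert advice. arXiv:2406.16802.
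\item Chase, Z., Ito, S., \& Mehalel, I. (2025). A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.
\item Eldowa, K., Cesa-Bianchi, N., Metelli, A.~M., \& Restelli, M. (2024). Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.
\item Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences, 39}(1), 42--47.
\item Gravin, N., Peres, Y., \& Sivan, B. (2016). Towards optimal algorithms for prediction with expert advice. In \emph{SODA}.
\item Hanneke, S., Livni, R., \& Moran, S. (2021). Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In \emph{COLT}.
\item Ito, S. (2024). On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. In \emph{NeurIPS}.
\item Kale, S. (2014). Multiarmed bandits with limited expert advice. In \emph{COLT}.
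\item Lattimore, T., \& Szepesv\'ari, C. (2019). An information-theoretic approach to minimax regret in partial monitoring. In \emph{COLT}.
\item Rakhlin, A., Sridharan, K., \& Tewari, A. (2015). Online learning via sequential complexities. \emph{Journal of Machine Learning Research, 16}, 155--186.
\item Russo, D., \& Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research, 17}(68), 1--30.
\item Seldin, Y., \& Lugosi, G. (2016). A lower bound for multi-armed bandits with expert advice. In \emph{EWRL}.
\item Srebro, N., Sridharan, K., \& Tewari, A. (2011). On the universality of online mirror descent. In \emph{NeurIPS}.
\end{list}

\end{document}
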